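# Adaptive Linear Quadratic Control of Detectable Stochastic Systems without Stabilizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous-time adaptive linear quadratic Gaussian control with full state observation, when $(A,B)$ is unknown and need not be stabilizable. The only structural assumption is that $(A,Q^{1/2})$ is detectable, and the noise may be degenerate. We first construct one adaptive control that minimizes the ergodic cost almost surely for every such plant. Since that cost may be infinite, we then take as benchmark the optimal expected cost $J_T^*$ on a given horizon $T$. A control that knows $T$ has almost sure regret of order at most $(T+J_T^*)^\gamma$, up to factors logarithmic in $T+J_T^*$, where
$$\gamma=\max\{1/2,\ 1-\mu/\lambda\}<1 .$$
Here $\lambda\ge0$ is the exponential growth rate of the uncontrollable modes, and $\mu$ is the decay rate of the optimally regulated controllable part. When $Q$ and the noise covariance are positive definite, no adaptive control has a smaller exponent, except on a null set of non-stabilizable plants with $B\ne0$.

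## I. Introduction

Adaptive control asks whether a controller that must learn a plant can do as well as one that knows it. For the linear quadratic Gaussian (LQG) problem, positive answers have been obtained under steadily weaker assumptions. Chen and Guo [2] treated stable plants. Guo [3] and Duncan, Guo and Pasik-Duncan [4] required controllability and observability, and used weighted least squares with random regularization. Liu, Zhao, Tan and Lü [1] extended this design to stabilizable and detectable plants, where some parameters may be unidentifiable. In discrete time, Liu and Zhao [5] require only a stabilizing solution of the Riccati equation.

A parallel literature measures the cost of learning by regret. The order $\sqrt T$ is attainable up to logarithms [6], [7], also almost surely [8] and without an initial stabilizing gain [9]. It cannot be improved in general [7], [10]. A recent finite-time analysis of controllable continuous-time plants is given in [11].

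All of these results assume stabilizability. Yet a state that includes a constant load, an undamped vibration, a random-walk disturbance or a growing reference is not stabilizable, and feedback is still useful there. With known parameters, such problems are studied through overtaking optimality [12]. Related adaptive results concern prediction for marginally stable systems [13], regulation against unknown harmonic signals [14], and constant-factor optimality for scalar plants [15]. We know of no asymptotic optimality result for a general unknown non-stabilizable plant.

There are two obstacles. An arbitrarily small estimation error can make an unstable uncontrollable mode look controllable, which changes the optimal gain completely. Moreover, errors in the gain multiply a state that may grow exponentially. We therefore reverse the usual regularization. Among the models that fit the data, we select the least controllable, and among these the least unstable. The contributions are as follows.

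1. Under detectability alone, one adaptive control is almost surely optimal for the ergodic cost. This removes stabilizability from the optimality statement of [1], and comes with a rate when $\lambda=0$.
2. Under the same assumption, a control that knows the horizon has almost sure regret $(T+J_T^*)^{\gamma+o(1)}$ or less.
3. For positive definite $Q$ and noise covariance, $\gamma$ is the best exponent for almost every non-stabilizable plant with a nontrivial controllable part. For these plants the square-root law holds exactly when $\lambda\le2\mu$.

Section II formulates the problem and the estimator. Section III states the results, Section IV proves them, and Section V concludes. The lemmas are proved in the Appendix.

## II. Problem Formulation

### A. Notations

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $|u|_R^2=u^{\mathsf T}Ru$. Horizons $T$ are integers.

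The relation $f\lesssim g$ means $f\le Cg$ for large times. The constant may depend on the plant and, in almost sure statements, on the sample path. We write $f\asymp g$ if both $f\lesssim g$ and $g\lesssim f$. The letter $c$ denotes exponents that depend only on the state dimension $n$ and may change from line to line. Finally, $f\preceq g$ means $f\lesssim g\log^c t$, where $t$ is the horizon if there is one, and the current time otherwise.

We use three standard facts.

**(F1)** If $M$ is a continuous local martingale with $M_0=0$ and $\alpha,\beta>0$, then with probability at least $1-e^{-\alpha}$ we have $M_t\le\beta\langle M\rangle_t/2+\alpha/\beta$ for all $t$.

**(F2)** The oscillation $\omega_k$ of a Wiener process on $[k,k+1]$ is $O(\sqrt{\log k})$ a.s. By integration by parts, the noise response of a linear equation with bounded coefficients and an exponentially decaying transition matrix is $O(\sqrt{\log t})$.

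**(F3)** A nonzero Gaussian element $\mathsf g$ of a separable Hilbert space, with any mean, satisfies $\mathbb P(|\mathsf g|^2\le\eta\,\mathbb E|\mathsf g|^2)\le C\sqrt\eta$, where $C$ is universal [16].

### B. LQG Control

Consider
$$dx=(Ax+Bu)\,dt+D\,dw,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$
where $w$ is a standard Wiener process, $x(0)$ is deterministic, and $A,B,D$ are unknown. For known $Q\ge0$ and $R>0$, put
$$C_T(u)=\int_0^T(x^{\mathsf T}Qx+|u|_R^2)\,dt,\qquad J(u)=\limsup_{T\to\infty}\frac{C_T(u)}T .$$
A control is *admissible* if it is progressively measurable with locally square integrable paths. It is *adaptive* if it is computed from the observed states, and possibly an independent random seed, without using the unknown matrices. Different controls are compared under the same $w$.

**Assumption 2.1.** The pair $(A,Q^{1/2})$ is detectable.

If $Q>0$, this places no restriction on the plant.

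Let $X(s)$ solve
$$\dot X=A^{\mathsf T}X+XA+Q-XBR^{-1}B^{\mathsf T}X,\qquad X(0)=0,$$
and put $L(s)=-R^{-1}B^{\mathsf T}X(s)$. The optimal control on $[0,T]$ is $u^*(t)=L(T-t)x^*(t)$. Write
$$C_T^*=C_T(u^*),\qquad J_T^*=\mathbb EC_T^*,\qquad G_T=T+J_T^*.$$
If $Q>0$ and $D\neq0$, then $G_T\asymp J_T^*$. The *regret* is $\mathcal R_T=\mathcal R_T(T)$, where
$$\mathcal R_T(t)=\int_0^t|u(\tau)-L(T-\tau)x(\tau)|_R^2\,d\tau .$$
Itô's formula gives
$$C_T(u)=J_T^*+\mathcal R_T+2\int_0^Tx^{\mathsf T}X(T-t)D\,dw. \tag{2}$$
Thus $\mathbb E\mathcal R_T$ is the excess expected cost whenever the latter is finite.

The state never leaves the smallest $A$-invariant subspace $\mathcal W$ containing $x(0)$, $\operatorname{Im}B$ and $\operatorname{Im}D$. Redefining $A$ as $-I$ on $\mathcal W^\perp$ changes no trajectory, cost or regret, and preserves detectability. We make this change throughout, so that modes which are never excited are ignored.

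Let $\Pi$ be the orthogonal projection onto the controllable subspace of $(A,B)$, and let $d$ be its rank. In suitable orthonormal coordinates $x=(y,z)$, with $y\in\mathbb R^d$,
$$A=\begin{pmatrix}A_1&A_2\\0&A_3\end{pmatrix},\qquad B=\begin{pmatrix}B_1\\0\end{pmatrix},\qquad D=\begin{pmatrix}D_1\\D_2\end{pmatrix}. \tag{3}$$
The process $z$ does not depend on the control. Put $Z_t=t+\int_0^t|z|^2$.

Denote the first block rows of $Q$ and $X$ by $\bar Q=[Q_1,Q_2]$ and $\bar X=[X_1,X_2]$. With $S=B_1R^{-1}B_1^{\mathsf T}$, we have
$$\dot{\bar X}=A_1^{\mathsf T}\bar X+\bar XA+\bar Q-X_1S\bar X. \tag{4}$$
Put $F(s)=A_1-SX_1(s)$. Two rates govern the problem:

- $\lambda$ is the maximum of $0$ and the real parts of the eigenvalues of $A_3$.
- $\mu$ is the distance from the imaginary axis to the spectrum of $\mathcal H=\begin{pmatrix}A_1&-S\\-Q_1&-A_1^{\mathsf T}\end{pmatrix}$, with $\mu=\infty$ if $d=0$.

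Under Assumption 2.1, $\mu>0$ is the stability margin of $F(\infty)$. Define
$$\nu=\max\{\lambda-\mu,0\},\qquad \Gamma=\max\{\lambda,2\nu\},\qquad \gamma=\max\{1/2,\,1-\mu/\lambda\},$$
with $\gamma=1/2$ if $\lambda=0$. Note that $\Gamma=2\lambda\gamma$. Set $\kappa(s)=1$ if $\lambda=0$, and $\kappa(s)=(1+s)^{3n}e^{\nu s}$ otherwise. Write $\varphi=[x^{\mathsf T},u^{\mathsf T}]^{\mathsf T}$, and let $\varphi^*$ be its value under $u^*$.

**Lemma 2.2.** Under Assumption 2.1 the following hold, almost surely where relevant.

1. $X_1(s)$ converges exponentially and $\|\bar X(s)\|\lesssim\kappa(s)$. If $\lambda=0$, then $\bar X(s)$ and $L(s)$ converge exponentially, locally uniformly in $(A_1,A_2,B_1)$.
2. There is a deterministic $C$ such that, for every admissible control and all $t\le T$,
$$|x(t)-x^*(t)|^2+\int_0^t|\varphi-\varphi^*|^2\le C\,\mathcal R_T(t).$$
3. Every sequence of admissible controls $u^T$ satisfies $Z_T\lesssim C_T(u^T)+T\log T$ and
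$$|C_T(u^T)-C_T^*-\mathcal R_T|\le\tfrac12\mathcal R_T+O(\kappa(T)^2\log T).$$
4. $G_T\asymp\mathbb EZ_T$. If $\lambda=0$, there is an integer $1\le q\le2n$ with $G_T\asymp T^q$ and $|z(t)|^2\lesssim t^{q-1}\log t$, and $\int_0^T|\varphi^*|^2\preceq Z_T$.
5. If $\lambda>0$, then $e^{2\lambda T}\lesssim G_T\lesssim T^{2n}e^{2\lambda T}$ and $|z(t)|\lesssim t^ne^{\lambda t}$. A left eigenvector $l$ of $A_3$ whose eigenvalue has real part $\lambda$ satisfies $|l^{\mathsf T}z(t)|\gtrsim e^{\lambda t}$. Also $|\varphi^*(t)|\lesssim T^ce^{\nu(T-t)+\lambda t}$ on $[0,T]$.

### C. The LS Estimation

Write $\theta^{\mathsf T}=[A,B]$. We use the ordinary least squares (LS) estimate:
$$P(t)^{-1}=I+\int_0^t\varphi\varphi^{\mathsf T}d\tau,\qquad \theta(t)=P(t)\int_0^t\varphi\,dx^{\mathsf T},\qquad r(t)=e+t+\int_0^t|\varphi|^2d\tau .$$
The next bound is a continuous-time form of those in [6], [17].

**Lemma 2.3.** There is a deterministic $C$ such that, for any admissible control and $\alpha>0$, with probability at least $1-e^{-\alpha}$,
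$$\|P(t)^{-1/2}(\theta(t)-\theta)\|_F^2\le C(\log r(t)+\alpha)\quad\text{for all }t.$$

Accordingly, define
$$\mathcal C_k=\{\vartheta:\|P(k)^{-1/2}(\vartheta-\theta(k))\|_F\le\log r(k)\}.$$
If $\theta,\vartheta\in\mathcal C_k$, then
$$\int_0^k|(\vartheta-\theta)^{\mathsf T}\varphi|^2dt\le4\log^2r(k). \tag{5}$$

### D. Model Selection

For a model $\vartheta^{\mathsf T}=[\hat A,\hat B]$, define $d(\vartheta)$, $\Pi_\vartheta$, $\lambda(\vartheta)$, $\mu(\vartheta)$, $\Gamma(\vartheta)$ and $L_\vartheta(s)$ from $(\hat A,\hat B)$ as above. All of them exist without any structural assumption.

Our controls apply a probe on certain intervals $[p,p+1)$, starting with $p=0$. For an integer $k\ge1$, let $p=p(k)$ be the last probing time strictly before $k$. Put $\ell_k=\log(k+20)$ and
$$\mathcal M_k=\mathcal C_k\cap\mathcal C_{p+1}\cap\{\|\vartheta\|\le\log\ell_k\}.$$
Choose $\vartheta_k\in\mathcal M_k$ by first minimizing $d(\vartheta)$ and then minimizing $\lambda(\vartheta)$. Minimizers exist, since $d(\cdot)$ is lower semicontinuous and $\lambda(\cdot)$ is continuous where $d(\cdot)$ is constant. Break ties lexicographically. Set $\vartheta_k=0$ if $k=0$ or $\mathcal M_k$ is empty.

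**Remark 2.4.** Keeping the models stabilizable is delicate even for a stabilizable plant. Take $A=-I_2$, $B=D=(1,0)^{\mathsf T}$, $x(0)=0$, and an independent Ornstein–Uhlenbeck input. In [1], the estimates of the $(2,1)$ entries of $A$ and $B$ then tend to zero. The estimate of the $(2,2)$ entry of $A$ never moves, and regularization changes it by at most one. If it starts at $10$, the limiting models are not stabilizable. Thus the uniform stabilizability asserted in [1] can fail. We use no result of [1].

## III. Main Results

The probe is the staircase
$$v(t)=\sum_{i=1}^me_i\,\mathbf 1\{t\ge i/(m+1)\},\qquad0\le t<1,$$
where $e_1,\dots,e_m$ are the coordinate vectors. An integer $k\ge1$ is a probing time if $r(k)\ge2r(p(k))$. Put $a_k=r(k)^{1/4}$ at probing times and $a_k=0$ otherwise. For a matrix $K$, let $[K]_k$ equal $K$ if $\|K\|\le\ell_k$ and zero otherwise. On $[k,k+1)$ define
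$$u^\circ(t)=K_kx(t)+a_kv(t-k),\qquad K_k=[L_{\vartheta_k}(k)\Pi_{\vartheta_k}]_k+[L_{\vartheta_k}(k)(I-\Pi_{\vartheta_k})]_k. \tag{6}$$
This control uses no horizon and no prior information about the plant.

**Theorem 3.1 (Ergodic Optimality).** Under Assumption 2.1, the control (6) has the following properties almost surely.

1. $\int_0^T|\varphi|^2dt=O(G_T\log^cG_T)$.
2. If $\lambda=0$, then $\int_0^T|u^\circ-L(\infty)x|^2dt=O(\sqrt{G_T}\log^cT)$.
3. For each admissible $u$, including controls that use $(A,B,D)$, we have $J(u^\circ)\le J(u)$.

Part 3 covers all stabilizable plants and plants with persistent constant or sinusoidal disturbances. If $G_T/T\to\infty$, the ergodic cost of every control is infinite, and a finer comparison is needed.

Given a horizon $T$, put $T_0=T-\lceil\log^2T\rceil$ and define $u^T$ as follows.

- Follow (6) until time $T_0$ or the first integer $k_1$ with $r(k_1)\ge T^{5n}$, whichever comes first.
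- If $k_1<T_0$, make $k_1$ a probing time, apply $u=a\,v(t-k_1)$ on $[k_1,k_1+1)$ with
$$a=T^{5n}\exp\big(\Gamma(\vartheta_{k_1})T/2\big),$$
and set $T_1=k_1+1$. Otherwise set $T_1=T_0$.
- From $T_1$ on, stop probing and use $u(t)=L_{\vartheta_k}(T-t)x(t)$ on $[k,k+1)$.

**Theorem 3.2 (Regret).** Under Assumption 2.1, the controls $u^T$ satisfy, almost surely as $T\to\infty$,
$$\mathcal R_T+|C_T(u^T)-C_T^*|=O\big(G_T^{\gamma}\log^cG_T\big),\qquad \frac{T+C_T(u^T)}{T+C_T^*}\longrightarrow1 .$$

The exponent cannot be lowered, even if the controllable subspace, $A_3$ and $D$ are revealed to the controller.

**Theorem 3.3 (Lower Bound).** Let $Q>0$ and $DD^{\mathsf T}>0$. Fix $x(0)$, an integer $1\le d<n$, and a matrix $A_3$ that is not stable. Regard $\xi=(A_1,A_2,B_1)$ in (3) as the unknown. Take any sequence of adaptive controls, one for each horizon, whose closed loops have admissible weak solutions for every $\xi$. Then for Lebesgue almost every $\xi$ and every $\gamma'<\gamma$,
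$$\limsup_{T\to\infty}\ \mathbb P_\xi\big(\mathcal R_T>G_T^{\gamma'}\big)\ge\tfrac12 .$$

**Remark 3.4.** The two branches of $\gamma$ have different causes. Identifying the controllable part to accuracy $\delta$ costs about $\delta^{-2}$ and leaves a loss of about $\delta^2J_T^*$. This gives the square root. When $\lambda>\mu$, the optimal input must also anticipate the final growth, and it has size about $e^{(\lambda-\mu)T}$ from the start. It depends on $A_2$, which no input can reveal that early. The resulting loss $e^{2(\lambda-\mu)T}$ dominates once $\lambda>2\mu$.

**Remark 3.5.** For a plant driven by a random-walk disturbance, $J_T^*\asymp T^2$. In the setting of Theorem 3.3 the best regret is then $T^{1+o(1)}$ for almost every plant.

## IV. Proofs

### A. Proof of Theorem 3.1

We need three lemmas. The first shows that one probe excites the whole controllable part, however large the state is.

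**Lemma 4.1.** Suppose $u=Kx+a\,v(t-k)$ on $[k,k+1)$, where $\|K\|\le N$ and $N\ge1$. Then for all $b=(b_1,b_2)\in\mathbb R^n\times\mathbb R^m$,
$$a\,(|\Pi b_1|+|b_2|)\le CN^c\big(\|b^{\mathsf T}\varphi\|_{L^2[k,k+1]}+|b|\,\omega_k\big).$$

The second takes the place of consistency for the uncontrollable part.

**Lemma 4.2.** Almost surely, uniformly in $b$,
$$\max_{0\le j<n}\int_0^{k+1}|b^{\mathsf T}A_3^jz|^2dt\lesssim\log k\int_0^k|b^{\mathsf T}z|^2dt .$$

For a model $\vartheta$, put $\delta=\|(\hat A-A)\Pi\|+\|\hat B-B\|$. Let $\Delta$ consist of the last $n-d$ columns of $\hat A-A$, and define
$$\mathcal E(x)=\delta|x|+\max_{0\le j<n}|\Delta A_3^jz|.$$
Let $\chi_\vartheta$ be the characteristic polynomial of the uncontrollable block of $\vartheta$.

**Lemma 4.3.** Suppose $M\ge1$, $\|\vartheta\|\le M$ and $d(\vartheta)\le d$. Suppose also that $\delta'=M^{n+1}\delta$ is sufficiently small.

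1. We have $d(\vartheta)=d$ and
$$\|\Pi_\vartheta-\Pi\|+\sup_s\|L_\vartheta(s)\Pi_\vartheta-L(s)\Pi\|\le C\delta'.$$
If $d\ge1$, then $|\mu(\vartheta)-\mu|\le C(\delta')^{1/n}$.
2. $|\chi_\vartheta(A_3)z|\le CM^c\mathcal E(x)$.
3. Suppose $\lambda(\vartheta)\le\lambda$ and, in the case $\lambda>0$, that $\delta'(1+s)^n\le1$. Then
$$\|L_\vartheta(s)\|\le CM^c\kappa(s),\qquad|(L_\vartheta(s)-L(s))x|\le CM^c\kappa(s)\,\mathcal E(x).$$

Write $\delta_k,\Delta_k,\mathcal E_k$ for these quantities at $\vartheta_k$. Integrating (1) from $\tau$ to $t$, averaging over $\tau\in[t-1,t]$ and using (F2), we obtain uniformly over controls
$$|x(t)|^2\lesssim r(t). \tag{7}$$

*Step 1: The controllable part.* Since $r(t)\ge t$, there are infinitely many probing times. By Lemma 2.3, $\theta\in\mathcal M_k$ for all large $k$. Apply Lemma 4.1 to the columns of $\vartheta_k-\theta$, and use (5) at time $p+1$. This gives
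$$\delta_k\preceq\log r(p+1)/a_p. \tag{8}$$
Since $\|K_p\|\le2\ell_p$, Gronwall's inequality and (7) give $\log r(p+1)\lesssim\log r(p)$. The probing rule gives $r(p)\le r(k-1)\le2r(p)$. Hence
$$\delta_k^2\preceq\frac{\log^2r(k-1)}{\sqrt{r(k-1)}}, \tag{9}$$
and in particular $\delta_k\lesssim k^{-1/5}$.

As $\theta\in\mathcal M_k$, we have $d(\vartheta_k)\le d$. Lemma 4.3 with $M=\log\ell_k$ shows that $d(\vartheta_k)=d$ for large $k$. So $\theta$ takes part in the second minimization, and $\lambda(\vartheta_k)\le\lambda$.

*Step 2: Growth.* By Lemma 4.3, the first term of $K_k$ converges to $\lim_sL(s)\Pi$. The second term, multiplied on the right by $\Pi$, has norm at most $\ell_k\|(I-\Pi_{\vartheta_k})\Pi\|$, which tends to zero. Thus the coefficient of $y$ in the equation for $y$ converges to the stable matrix $F(\infty)$.

The other terms of that equation are the noise, the probes, and a term of size $O(\ell_k|z|)$. The probe energy up to time $t$ is $O(\sqrt{r(t)})$, since $r$ at least doubles between probes. By (F2), $r(t)\preceq Z_t+\sqrt{r(t)}$. Therefore
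$$Z_t\le r(t)\preceq Z_t. \tag{10}$$
Together with Lemma 2.2, this proves part 1. Lemma 4.2 with $j=0$, (10) and (9) also give
$$r(k+1)\preceq r(k-1),\qquad\delta_k^2\preceq\frac{\log^2r(k)}{\sqrt{r(k+1)}}. \tag{11}$$

*Step 3: The control error.* Since $(\vartheta_k-\theta)^{\mathsf T}\varphi=\Delta_kz+O(\delta_k|\varphi|)$, (5) and Lemma 4.2 imply
$$\max_{j<n}\int_0^{k+1}|\Delta_kA_3^jz|^2dt\preceq\log^2r(k)+\delta_k^2r(k). \tag{12}$$
Put $H(t)=I+\int_0^tzz^{\mathsf T}$ and $\sigma=z^{\mathsf T}H^{-1}z$. Then
$$\int_0^T\sigma\,dt=\log\det H(T)\lesssim\log Z_T.$$
The Cauchy–Schwarz inequality gives $|\Delta_kA_3^jz|^2\le\sigma\|\Delta_kA_3^jH^{1/2}\|_F^2$. Hence, for $t\in[k,k+1]$,
$$\mathcal E_k(x(t))^2\preceq\delta_k^2|x(t)|^2+\sigma(t)\big(\log^2r(k)+\delta_k^2r(k)\big). \tag{13}$$

Now let $\lambda=0$, so that $\log r(t)\lesssim\log t$. By Lemma 4.3, $\|L_{\vartheta_k}(k)\|\lesssim(\log\ell_k)^c$. The truncations in (6) are therefore eventually inactive. Combining Lemma 4.3, (11), (13) and the exponential convergence of $L(k)$, we get
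$$\int_0^T|u^\circ-L(\infty)x|^2dt\preceq\int_0^T\frac{|x|^2}{\sqrt r}\,dt+\sqrt{r(T)}\Big(1+\int_0^T\sigma\,dt\Big)\preceq\sqrt{Z_T}. \tag{14}$$
Since $Z_T\preceq G_T$, part 2 follows.

*Step 4: The ergodic cost.* Suppose $G_T\asymp T$. Then $\lambda=0$ and $|z(t)|^2\lesssim\log t$. The stability of $F(\infty)$ and (14) give $\sup_{t\le T}|x(t)|^2\preceq\sqrt T$. Since $L(s)$ converges exponentially,
$$\mathcal R_T\lesssim\int_0^T|u^\circ-L(\infty)x|^2dt+\sup_{t\le T}|x(t)|^2\preceq\sqrt T .$$
Apply Lemma 2.2(3) to $u^\circ$ and to any admissible $u$. It yields
$$C_T(u^\circ)\le C_T^*+O(\sqrt T\log^cT),\qquad C_T(u)\ge C_T^*-O(\log T).$$
Thus $J(u^\circ)\le J(u)$.

In every other case $\mathbb EZ_T\gtrsim T^2$. By (F3), $\mathbb P(Z_T\le T^{3/2})\to0$, so $Z_T>T^{3/2}$ infinitely often a.s. Lemma 2.2(3) then gives $J(u)=\infty$ for every admissible $u$. ∎

### B. Proof of Theorem 3.2

We first bound the regret after $T_1$. In both branches of the construction, $r(T_1)\ge T/2$ for large $T$. Apply Lemma 2.3 to $u^T$ with $\alpha=2\log T$, and use the Borel–Cantelli lemma. Together with Step 1 above, this shows that a.s., for all large $T$, we have $\theta\in\mathcal M_k$ for $T_1\le k\le T$. The derivations of (8) and (13) therefore apply to these $k$.

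Let $\bar\delta=\max_{T_1\le k\le T}\delta_k$. The bounds on $\bar\delta$ found below make Lemma 4.3 applicable for all $s\le T$. As in Step 1, $\lambda(\vartheta_k)\le\lambda$. By Lemma 4.3, (7) and (13),
$$\mathcal R_T-\mathcal R_T(T_1)\preceq\Big(\int_{T_1}^T(1+\sigma)\,dt\Big)\sup_{T_1\le t\le T}\kappa(T-t)^2\big(\log^2r(t)+\bar\delta^2r(t)\big). \tag{15}$$
By Lemma 2.2(2),
$$r(t)\lesssim T+\int_0^t|\varphi^*|^2+\mathcal R_T. \tag{16}$$

*Case $\lambda=0$.* By (10), $r(T)\preceq T^{2n}$ under $u^\circ$. Hence $T_1=T_0$ for large $T$. Since $\|e^{A_3s}\|$ grows polynomially and $T-T_1=O(\log^2T)$, (7), (10) and (F2) give $Z_T\preceq Z_{T_1}$. The argument for (9), together with (10) and (11), then yields $\bar\delta^2\preceq Z_T^{-1/2}$.

For $t\le T_1$, the difference $L(T-t)-L(\infty)$ is smaller than any power of $1/T$. So (14) gives $\mathcal R_T(T_1)\preceq\sqrt{Z_T}$. The integral in (15) is $O(\log^2T)$. By (16) and Lemma 2.2(4),
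$$\mathcal R_T\preceq\sqrt{Z_T}+\log^2(e+\mathcal R_T)+Z_T^{-1/2}\mathcal R_T .$$
Since $Z_T\ge T$, it follows that $\mathcal R_T\preceq\sqrt{Z_T}$. Both assertions now follow from Lemma 2.2(3), because $Z_T\preceq G_T$ and $Z_T\preceq T+C_T^*$.

*Case $\lambda>0$.* We first show that under $u^\circ$,
$$|\Gamma(\vartheta_k)-\Gamma|\lesssim r(k)^{-1/(5n)}. \tag{17}$$
Let $l$ be the left eigenvector in Lemma 2.2(5), with eigenvalue $\zeta$. Lemma 4.3(2), (11) and (12) give
$$|\chi_{\vartheta_k}(\zeta)|^2\int_0^k|l^{\mathsf T}z|^2dt\lesssim k^c\sqrt{r(k)} .$$
By Lemma 2.2(5) and (10), the integral is at least of order $e^{2\lambda k}\gtrsim k^{-c}r(k)$. Hence $|\chi_{\vartheta_k}(\zeta)|\le r(k)^{-1/5}$ for large $k$, and $\chi_{\vartheta_k}$ has a root within $r(k)^{-1/(5n)}$ of $\zeta$. Since $\lambda(\vartheta_k)\le\lambda$, this bounds $|\lambda(\vartheta_k)-\lambda|$. Lemma 4.3(1) and (11) give the same bound for $\mu$ when $d\ge1$. This proves (17).

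For large $T$ we have $k_1\asymp\log T$, so the final probe takes place. By (11), $r(k_1)\preceq T^{5n}$. By (17), $|\Gamma(\vartheta_{k_1})-\Gamma|\lesssim1/T$. Using (8), we obtain
$$a^2\asymp T^{10n}e^{\Gamma T},\qquad r(T_1)\lesssim a^2,\qquad\bar\delta^2\preceq T^{2-10n}e^{-\Gamma T}.$$
Since $|u-L(T-t)x|\lesssim|\varphi|+\kappa(T)|z|$ and $2\nu\le\Gamma$, we have $\mathcal R_T(T_1)\lesssim T^ce^{\Gamma T}$. Lemma 2.2(5) gives
$$\sup_{t\le T}\ \kappa(T-t)^2\int_0^t|\varphi^*|^2\lesssim T^c\sup_{t\le T}e^{4\nu(T-t)+2\lambda t}=T^ce^{2\Gamma T}.$$
The integral in (15) is $O(T)$. Insert (16) into (15). The coefficient of $\mathcal R_T$ on the right is, up to logarithms,
$$T\kappa(T)^2\bar\delta^2\preceq T^{3-4n},$$
so that term can be absorbed on the left. What remains is
$$\mathcal R_T\lesssim T^ce^{\Gamma T}\log^2(e+\mathcal R_T).$$
Hence $\mathcal R_T\lesssim T^ce^{\Gamma T}\lesssim G_T^\gamma\log^cG_T$. Lemma 2.2(3) gives the same bound for $|C_T(u^T)-C_T^*|$, and also $C_T^*\gtrsim e^{2\lambda T}$. Since $\Gamma<2\lambda$, the ratio tends to one. ∎

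### C. Proof of Theorem 3.3

Steps 2 and 3 perturb the plant in a direction that a given feedback cannot detect. This device goes back to Polderman [18] and underlies the lower bounds of [7], [10]. For $\lambda>0$ we build it from the antistabilizing Riccati solution. Step 1 follows the classical argument that superefficiency occurs only on null sets.

We work on the open set of full measure where $(A_1,B_1)$ is controllable and none of $A_1$, $-A_1$, $\mathcal H$ shares an eigenvalue with $A_3$. If $\lambda>0$, put $g_T=e^{2\lambda T}$. If $\lambda=0$, put $g_T=T^{2j}$, where $j$ is the size of the largest Jordan block of $A_3$ on the imaginary axis. By Lemma 2.2, $\log G_T/\log g_T\to1$.

Fix a rational $\gamma'>0$, and put
$$\rho=g_T^{\gamma'},\qquad f_T(\xi)=\mathbb P_\xi(\mathcal R_T\le\rho).$$
It suffices to show that $\liminf f_T\le1/2$ almost everywhere on $\{\gamma'<\gamma\}$.

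*Step 1: Reduction to two plants.* Let $\xi'=\xi+\varepsilon_Th(\xi)$, where $h$ is $C^1$ and $\varepsilon_T\to0$. Primes will denote quantities of the plant $\xi'$. Suppose there are $t_T\le T$ and $\eta_T\to0$ such that, outside an event of vanishing $\mathbb P_\xi$-probability, $\mathcal R_T\le\rho$ implies
$$\int_0^{t_T}|(\theta'-\theta)^{\mathsf T}\varphi|^2dt\le\eta_T,\qquad\int_0^{t_T}|(L'-L)(T-t)\,x|_R^2dt>4\rho. \tag{18}$$
By the triangle inequality, it then also implies $\mathcal R_T'(t_T)>\rho$.

Stop the observations at $t_T$, or earlier if the first integral reaches $2\eta_T$. Since $DD^{\mathsf T}>0$, the likelihood formula for processes of diffusion type [19, Ch. 7] bounds the relative entropy of the two stopped laws by $C\eta_T$. The same formula shows that $f_T$ is measurable.

The event that the first inequality in (18) holds and $\mathcal R_T'(t_T)>\rho$ is determined by the stopped observations. By Pinsker's inequality, its probabilities under the two plants differ by $o(1)$. Therefore
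$$f_T(\xi)+f_T(\xi+\varepsilon_Th(\xi))\le1+o(1). \tag{19}$$

Let $\mathcal S$ be a measurable subset of a small ball, with (19) valid at each of its points. The integrals over $\mathcal S$ of the two terms in (19) differ by $o(1)$. To see this, approximate $\mathbf 1_{\mathcal S}$ in $L^1$ by continuous functions and change variables. Fatou's lemma now gives $\int_{\mathcal S}\liminf f_T\le\operatorname{vol}(\mathcal S)/2$. Thus $\liminf f_T\le1/2$ at almost every point where (19) holds.

It remains to verify (18). The following three cases cover $\{\gamma'<\gamma\}$. The bounds in them hold with probability tending to one, on the event $\{\mathcal R_T\le\rho\}$ where they involve the control.

*Step 2: $\lambda=0$ and $\gamma'<1/2$.* Put $K=L(\infty)$, $t_T=T/2$, $\varepsilon=g_T^{-1/4}$, and
$$A'=A-\varepsilon BK,\qquad B'=(1+\varepsilon)B. \tag{20}$$
This changes only $\xi$, and $(\theta'-\theta)^{\mathsf T}\varphi=\varepsilon B(u-Kx)$.

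Let $x^K$ be the state under the feedback $K$. By Lemma 2.2,
$$\int_0^{T/2}|x|^2dt\preceq g_T,\qquad\int_0^{T/2}\big(|u-Kx|^2+|x-x^K|^2\big)dt\lesssim\rho .$$
Since $\varepsilon^2\rho\to0$, the first part of (18) follows.

At $\bar X=\bar X(\infty)$, the derivative of the right side of (4) along (20) is
$$X_1S\bar X+X_1S\bar X-2X_1S\bar X=0.$$
The linearization in $\bar X$ is block triangular with stable diagonal blocks. The implicit function theorem gives $L'(\infty)=(1+\varepsilon)K+O(\varepsilon^2)$. The second integral in (18) is therefore at least
$$C^{-1}g_T^{-1/2}\int_0^{T/2}|Kx^K|^2dt-O(\log^cT).$$
By (F3), it is enough to prove $\mathbb E\int_0^{T/2}|Kx^K|^2dt\gtrsim g_T$.

Fix a longest Jordan chain of $A_3$ on the imaginary axis, with eigenvalue $\zeta$ and eigenvector $\psi_2$. Since $F(\infty)$ is stable, it lifts to a chain of $A+BK$ with eigenvector $\psi=(\psi_1,\psi_2)$. If $K\psi\neq0$, then $\|Ke^{(A+BK)s}\|\gtrsim s^{j-1}$. Since $DD^{\mathsf T}>0$, this gives the required bound.

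If $K\psi=0$, then $(\zeta I-A_1)\psi_1=A_2\psi_2$. The stationary form of (4) gives $(A_1^{\mathsf T}+\zeta I)\bar X\psi=-\bar Q\psi$. Hence
$$B_1^{\mathsf T}(A_1^{\mathsf T}+\zeta I)^{-1}\big[Q_1(\zeta I-A_1)^{-1}A_2\psi_2+Q_2\psi_2\big]=0 .$$
This confines $A_2$ to a proper affine subspace, which is a null set.

*Step 3: $0<\lambda<2\mu$ and $\gamma'<1/2$.* Since $(A_1,B_1)$ is controllable and $Q_1>0$, the algebraic Riccati equation of the controllable part has an antistabilizing solution $Y_1<0$. The eigenvalues of $F_-=A_1-SY_1$ are the negatives of those of $F(\infty)$. Let $Y_2$ be the unique solution of
$$F_-^{\mathsf T}Y_2+Y_2A_3+Y_1A_2+Q_2=0.$$
Then $\bar Y=[Y_1,Y_2]$ is a stationary solution of (4), and subtraction gives
$$\frac{d}{ds}(\bar X-\bar Y)=F_-^{\mathsf T}(\bar X-\bar Y)+(\bar X-\bar Y)(A+BL). \tag{21}$$
So $\pi(t)=(\bar X(T-t)-\bar Y)x^*(t)$ solves the stable equation
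$$d\pi=-F_-^{\mathsf T}\pi\,dt+(\bar X(T-t)-\bar Y)D\,dw.$$
It follows that $\mathbb E|\pi(t)|^2\lesssim\kappa(T)^2$ on $[0,T]$.

Use (20) with $K=-R^{-1}B_1^{\mathsf T}\bar Y$, $\varepsilon=e^{-\lambda T/2}$ and $t_T=T$. Since $u^*-Kx^*=-R^{-1}B_1^{\mathsf T}\pi$, Lemma 2.2(2) gives
$$\varepsilon^2\int_0^T|u-Kx|^2dt\lesssim e^{-\lambda T}\big(\rho+T^2\kappa(T)^2\big).$$
The right side tends to zero because $2\nu<\lambda$. This is the first part of (18).

As $\bar X(0)=0$, we have $y^*(T)=-Y_1^{-1}(Y_2z(T)+\pi(T))$. Thus
$$B^{\mathsf T}Qx^*(T)=N_0z(T)+O(|\pi(T)|),\qquad N_0=B_1^{\mathsf T}(Q_2-Q_1Y_1^{-1}Y_2).$$
Fix an eigenvector of $A_3$ whose eigenvalue has real part $\lambda$. The map $A_2\mapsto Y_2$ is an affine bijection, so for almost every $A_2$ the matrix $N_0$ does not annihilate this vector. Then $\mathbb E|N_0z(T)|^2\gtrsim e^{2\lambda T}$, and (F3) gives $|B^{\mathsf T}Qx^*(T)|\ge e^{\lambda T}/T$.

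For $0\le s\le1$, the expansion $X(s)=sQ+O(s^2)$ is smooth in the parameters. Together with Lemma 2.2, it gives
$$L'(s)-L(s)=-\varepsilon sR^{-1}B^{\mathsf T}Q+O(\varepsilon s^2),$$
$$|x^*(T)|\lesssim T^ce^{\lambda T},\qquad|x(T-s)-x^*(T)|\lesssim sT^ce^{\lambda T}+\sqrt\rho .$$
Hence $|(L'(s)-L(s))x(T-s)|\gtrsim\varepsilon se^{\lambda T}/T$ for $s\le T^{-c-2}$. The second integral in (18) is therefore at least $e^{\lambda T}$ divided by a power of $T$, which exceeds $4\rho$.

*Step 4: $\lambda>0$ and $\gamma'<1-\mu/\lambda$.* Here $\nu=\lambda-\mu>0$. Take $t_T=1$ and $A_2'=A_2+E/T$, where the coordinate matrix $E$ is chosen below. There are finitely many choices, and Step 1 applies to each separately.

The first integral in (18) equals $T^{-2}\int_0^1|Ez|^2dt$, whatever the control, so the first condition holds. Also
$$(L'-L)(s)x=-T^{-1}R^{-1}B_1^{\mathsf T}X_E(s)z,$$
where $\dot X_E=F^{\mathsf T}X_E+X_EA_3+X_1E$ and $X_E(0)=0$.

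Take $Y_1$ and $F_-$ as in Step 3, and let $Y_E$ solve $F_-^{\mathsf T}Y_E+Y_EA_3+Y_1E=0$. Put
$$U=X_1-Y_1\ge-Y_1>0,\qquad N=U^{-1}(X_E-Y_E).$$
By (21), $\dot U=F^{\mathsf T}U+UF_-$. Differentiating $N$ gives
$$\dot N=-F_-N+NA_3+E-SY_E,\qquad\dot N(0)=Y_1^{-1}Q_1Y_1^{-1}Y_E .$$
Thus $\dot N(s)=e^{-F_-s}\dot N(0)e^{A_3s}$, and $E\mapsto\dot N(0)$ is a linear bijection.

The operator $N\mapsto-F_-N+NA_3$ has an eigenvalue with real part $\nu$. Choose $E$ so that a corresponding left eigenvector does not annihilate $\dot N(0)$. Then $\|\dot N(s)\|\gtrsim e^{\nu s}$. The same lower bound follows for $\|N(s)\|$, and then for $\|X_E(s)\|$.

Uniformly for $0\le t\le1$, the equation for $X_E$ gives
$$X_E(T-t)=e^{-F(\infty)^{\mathsf T}t}X_E(T)e^{-A_3t}+o(\|X_E(T)\|).$$
The pair $(F(\infty),B_1)$ is controllable, and the covariance of $z(t)$ is uniformly positive definite on $[1/2,1]$. Hence
$$\mathbb E\int_0^1|B_1^{\mathsf T}X_E(T-t)z|^2dt\gtrsim e^{2\nu T}.$$
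By (F3), the second integral in (18) is at least $T^{-3}e^{2\nu T}$. This exceeds $4\rho$ because $\lambda\gamma'<\nu$. ∎

## V. Conclusions

For detectable plants with observed state, optimal adaptive LQG control does not need stabilizability. One control minimizes the ergodic cost on all of them. When the horizon is given, the regret is at most $(T+J_T^*)^{\gamma+o(1)}$. For positive definite state weight and noise covariance, this exponent is exact for almost every non-stabilizable plant with a nontrivial controllable part.

The upper bounds are almost sure and asymptotic, with constants that depend on the plant and the path. Bounds in expectation are not proved here. The model selection is a nonconvex problem, and finding an efficient substitute remains open.

## Appendix

**Proof of Lemma 2.2.** The pair $(A_1,B_1)$ is controllable and $(A_1,Q_1^{1/2})$ is detectable. So $X_1(s)$ converges to the stabilizing solution of its algebraic Riccati equation [20, Ch. 3]. The linearization there is a stable Lyapunov operator. Hence the convergence is exponential, locally uniformly in the data. For the same reason, a small change $\delta'$ in the data changes $X_1(s)$ by $O(\delta')$, uniformly in $s$.

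Let $\Psi$ be the transition matrix of $F(s)^{\mathsf T}$. Use variation of constants around $F(\infty)^{\mathsf T}$ and Gronwall's inequality. Since $\int_0^\infty(1+s)^{n-1}\|F(s)-F(\infty)\|ds<\infty$, we obtain
$$\|\Psi(s,s-\tau)\|\le C(1+\tau)^{n-1}e^{-\mu\tau}. \tag{22}$$
By (4), $\dot X_2=F^{\mathsf T}X_2+X_2A_3+X_1A_2+Q_2$, so
$$X_2(s)=\int_0^s\Psi(s,s-\tau)\big[X_1(s-\tau)A_2+Q_2\big]e^{A_3\tau}d\tau. \tag{23}$$
This gives the bound on $\bar X$. If $\lambda=0$, the coefficients of the equation for $X_2$ converge exponentially to those of a stable linear equation. This proves 1).

The difference $x-x^*$ has no $z$-component, and
$$\frac d{dt}(y-y^*)=F(T-t)(y-y^*)+B_1\big(u-L(T-t)x\big).$$
Now (22) and the boundedness of $X_1$ give 2).

By (2), $C_T-C_T^*-\mathcal R_T=2\int_0^T(x-x^*)^{\mathsf T}X(T-t)D\,dw$. By 1) and 2), its quadratic variation is at most $C\kappa(T)^2\mathcal R_T$. Apply (F1) to both signs, with $\beta^{-1}=C\kappa(T)^2$ and $\alpha=2\log T$. The Borel–Cantelli lemma gives the second claim of 3).

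Choose $V$ such that $A-VQ^{1/2}$ is stable, and write
$$dx=(A-VQ^{1/2})x\,dt+(VQ^{1/2}x+Bu)\,dt+D\,dw.$$
With (F2), this gives the first claim of 3). In mean square it gives $\mathbb EZ_T\lesssim G_T$. A feedback that stabilizes $y$ gives $G_T\lesssim\mathbb EZ_T$.

If $\lambda=0$, the Jordan form shows that each $|e^{A_3t}b|$ either decays exponentially or has exact order $t^i$ for some $i<n$. Hence $1+\mathbb E|z(t)|^2\asymp t^{q-1}$ for an integer $1\le q\le2n$. If $\lambda>0$, then $\mathbb E|z(t)|^2\lesssim t^{2n-2}e^{2\lambda t}$. In both cases, Gaussian tails at integer times and (F2) give the almost sure upper bounds on $z$.

For $\lambda>0$, let $\zeta$ be the eigenvalue of $l$. The martingale $e^{-\zeta t}l^{\mathsf T}z(t)$ converges to a Gaussian variable. The limit is a.s. nonzero unless $l^{\mathsf T}z(0)=0$ and $l^{\mathsf T}D_2=0$. In that case $l$ would annihilate $\mathcal W$, forcing $\zeta=-1$. This gives the lower bounds in 5).

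Finally, $y^*$ solves a stable equation forced by the noise and by a term $O(\kappa(T-t)|z|)$. The bounds on $\varphi^*$ follow from (22) and (F2). ∎

**Proof of Lemma 2.3.** Let $V=\|P^{-1/2}(\theta(t)-\theta)\|_F^2$ and $\epsilon=(\theta(t)-\theta)^{\mathsf T}\varphi$. Itô's formula gives
$$dV=\big(-|\epsilon|^2+\operatorname{tr}(DD^{\mathsf T})\,\varphi^{\mathsf T}P\varphi\big)dt+2\epsilon^{\mathsf T}D\,dw .$$
Here $\int_0^t\varphi^{\mathsf T}P\varphi=\log\det P(t)^{-1}\le C\log r(t)$. By (F1), with the stated probability the martingale is at most $\int_0^t|\epsilon|^2+C\alpha$ for all $t$. ∎

**Proof of Lemma 4.1.** Suppose $f$ solves a monic linear differential equation of order $n+1$, with constant coefficients in a fixed bounded set. By compactness, on a unit interval,
$$\max_{j\le n}\sup|f^{(j)}|\le C\|f\|_{L^2}. \tag{24}$$

Fix $i$, and put $t_i=k+i/(m+1)$, $h=1/((m+1)N)$ and $A_K=A+BK$. On $[t_i-h,t_i+h]$, let $\tilde x$ solve the closed-loop equation without noise, starting from $x(t_i-h)$. Since $h\|A_K\|\le C$, we have $|x-\tilde x|\le C\omega_k$. So the function
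$$f=b_1^{\mathsf T}\tilde x+b_2^{\mathsf T}\big(K\tilde x+a\,v(t-k)\big)$$
differs from $b^{\mathsf T}\varphi$ by at most $CN|b|\omega_k$.

On each side of $t_i$, $f$ solves an equation whose characteristic roots are $0$ and the eigenvalues of $A_K$. Rescale time by $h$ and apply (24). The one-sided derivatives of $f$ at $t_i$, up to order $n$, are then at most $CN^c\|f\|_{L^2}$. Their jumps at $t_i$ are
$$a\,b_2^{\mathsf T}e_i\qquad\text{and}\qquad a\,(b_1+K^{\mathsf T}b_2)^{\mathsf T}A_K^jBe_i,\quad0\le j<n .$$
Let $i$ vary, and use the identity $A^j=A_K^j-\sum_{j'<j}A_K^{j'}BKA^{j-1-j'}$. This gives the stated bound for $a|b_2|$ and for every $a|b_1^{\mathsf T}A^jB|$ with $j<n$. The columns of the matrices $A^jB$ span $\operatorname{Im}\Pi$, so the lemma follows. ∎

**Proof of Lemma 4.2.** Let $\mathcal N$ be the controllable subspace of $(A_3,D_2)$, and let $b_{\mathcal N}$ be the orthogonal projection of $b$ onto it. For $0\le t\le2$ write
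$$z(i+t)=e^{A_3t}z(i)+n_i(t).$$
Here $n_i(t)\in\mathcal N$, and $|n_i(t)|^2\lesssim\log k$ for $i<k$. The functions $b^{\mathsf T}e^{A_3t}z(i)$ lie in a fixed finite-dimensional space $\mathcal F$ of analytic functions. Equivalence of norms on $\mathcal F$ gives
$$\int_i^{i+2}|b^{\mathsf T}A_3^jz|^2dt\lesssim\int_i^{i+1}|b^{\mathsf T}z|^2dt+|b_{\mathcal N}|^2\log k .$$
After summing over $i<k$, it remains to show that $k|b_{\mathcal N}|^2\lesssim\int_0^k|b^{\mathsf T}z|^2dt$.

We remove the free response, in the spirit of the treatment of explosive autoregressions in [21]. Let $\mathsf P$ project $L^2[0,1]$ onto $\mathcal F^\perp$. Then
$$\int_i^{i+1}|b^{\mathsf T}z|^2dt\ge\|\mathsf P(b^{\mathsf T}n_i)\|_{L^2}^2=b^{\mathsf T}\Xi_ib,$$
where the $\Xi_i$ are i.i.d. integrable positive semidefinite matrices with range in $\mathcal N$.

Suppose $b^{\mathsf T}(\mathbb E\Xi_0)b=0$. Then $b^{\mathsf T}n_0$ is a.s. analytic on $[0,1]$, so its value at time $1$ is determined by the noise up to time $1/2$. Its conditional variance $\int_0^{1/2}|b^{\mathsf T}e^{A_3s}D_2|^2ds$ must vanish, which means $b\perp\mathcal N$. Thus $\mathbb E\Xi_0$ is positive definite on $\mathcal N$. The strong law for $\sum_i\Xi_i$ completes the proof, uniformly in $b$. ∎

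**Proof of Lemma 4.3.** By induction, $\hat A^j\hat B-A^jB=O(M^j\delta)$ for $j<n$. So the controllability matrix of $\vartheta$ has rank at least $d$, and hence exactly $d$. Moreover $\|\Pi_\vartheta-\Pi\|\le CM^n\delta$.

Choose an orthogonal $U$ with $U\Pi U^{\mathsf T}=\Pi_\vartheta$ and $\|U-I\|\le CM^n\delta$. The rotated data $(U^{\mathsf T}\hat AU,U^{\mathsf T}\hat B,U^{\mathsf T}QU)$ have the block form (3) and the gain $L_\vartheta(s)U$. Mark their blocks with hats. Then $(\hat A_1,\hat B_1,\hat Q)$ is within $O(\delta')$ of $(A_1,B_1,Q)$, and
$$|(\hat A_i-A_i)A_3^jz|\le CM^c\mathcal E(x),\qquad i=2,3,\quad j<n. \tag{25}$$
As in the proof of Lemma 2.2, $\sup_s\|\hat X_1(s)-X_1(s)\|\le C\delta'$. This proves 1), the bound on $\mu$ following from the Hölder continuity of the eigenvalues of $F(\infty)$.

By the Cayley–Hamilton theorem, $\chi_\vartheta(A_3)=\chi_\vartheta(A_3)-\chi_\vartheta(\hat A_3)$. Part 2) follows from (25) and the identity
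$$A_3^j-\hat A_3^j=\sum_{i<j}\hat A_3^i(A_3-\hat A_3)A_3^{j-1-i}.$$

For 3), the Schur form and $\lambda(\vartheta)\le\lambda$ give
$$\|e^{\hat A_3\tau}\|\le CM^n(1+\tau)^{n-1}e^{\lambda\tau}.$$
Also $e^{A_3\tau}=\sum_{j<n}\alpha_j(\tau)A_3^j$ with $|\alpha_j(\tau)|\le C(1+\tau)^{n-1}e^{\lambda\tau}$. By (25) and variation of constants,
$$|(\hat A_2-A_2)e^{A_3\tau}z|+|(e^{\hat A_3\tau}-e^{A_3\tau})z|\le CM^c(1+\tau)^{2n-1}e^{\lambda\tau}\mathcal E(x).$$

If $\lambda>0$, the condition $\delta'(1+s)^n\le1$ lets the Gronwall argument for (22) apply to $\hat\Psi$ as well. Variation of constants then gives
$$\|(\hat\Psi-\Psi)(s,s-\tau)\|\le C\delta'(1+\tau)^{2n-1}e^{-\mu\tau}.$$
If $\lambda=0$, the smallness of $\delta'$ gives both bounds for all $s$, with $\mu/2$ in place of $\mu$.

Insert these estimates into (23), replacing one factor at a time. We obtain
$$\|\hat X_2(s)\|\le CM^c\kappa(s),\qquad|(\hat X_2(s)-X_2(s))z|\le CM^c\kappa(s)\mathcal E(x).$$
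The changes in $X_1$ and $B_1$, and the rotation $U$, contribute at most $CM^c\kappa(s)\delta|x|$. This proves 3). ∎
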